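# Approximate Counting when a Good Proposal Distribution Exists but Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling over the backtrack-free search space needs a good proposal distribution. We study how much it helps to know only that one exists. Our main tool is a new characterization of approximate counting. A self-reducible problem has a fully polynomial randomized approximation scheme (FPRAS) if and only if one can efficiently name, among polynomially many weighted subproblems, a single one that does not outweigh all the others by a polynomial factor.

Suppose that the subproblem counts are within a factor $\kappa\ge2$ of an unknown linear function, or seminorm, of $d$ known features. Then counting takes time polynomial in $n$, $d$ and $\kappa$, given a solver that tests whether a prefix extends to a solution. For an unknown log-linear function of features in $\{-1,0,1\}$, the cost gains a factor $\exp(O((d\log d\log^2\kappa)^{1/3}))$. For algorithms limited to prefix tests, this exponent is optimal up to $O((\log d)^{1/3})$. Such algorithms need $\exp(n^{\Omega(1)})$ tests even when some fully factored proposal has all importance weights within a factor 5.

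The characterization also turns dynamic programs based on weighted representative sets into approximate counters, and gives an FPRAS for the distance between two OBDDs, or two hidden Markov models, with different variable orderings.

## Introduction

This paper asks what an algorithm must know about a search space in order to count its solutions approximately.

The *SampleSearch* scheme of (Gogate & Dechter 2007) draws variables from a proposal distribution and uses a SAT solver to avoid dead ends. Its estimate is unbiased, but its accuracy depends on the proposal. That proposal is computed heuristically, or in adaptive schemes is learned from earlier samples (Cheng & Druzdzel 2000). Some help of this kind is necessary. If the solver only tests prefixes of a fixed ordering of $n$ variables, the worst-case cost is about $2^{n/2}$ (Stockmeyer 1985; Ron & Tsur 2014; see Clinch *et al.* 2026 for related algorithms).

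The classical positive result is that of (Sinclair & Jerrum 1989). If the count of every subproblem can be *computed* within a polynomial factor, then there is an FPRAS. Population methods run without such estimates, but need the tree to be suitably balanced (Aldous & Vazirani 1994; Ermon, Gomes, & Selman 2012; Vaisman & Kroese 2017). Stratified methods rely on a known grouping of the nodes into classes with similar counts (Chen 1992; Broka *et al.* 2018). We consider the situation faced by the user of a parametric proposal: the family may contain a good member, but that member is unknown.

First, we weaken the hypothesis of Sinclair and Jerrum. No count has to be estimated. It is enough to look at $r$ weighted subproblems and name one that is not overwhelmingly the largest (Theorem 1). Any inverse-polynomial advantage over guessing suffices (Corollary 1).

Second, we show that an unknown heuristic of *sum form* is as useful as a known one, up to polynomial factors (Theorem 2).

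Third, we show that an unknown heuristic of *product form* has stretched-exponential cost, and we determine the exponent for prefix tests up to a logarithmic factor (Theorems 3 and 4). For fully factored proposals whose weights vary by a factor at most 5, the number of prefix tests needed lies between $\exp(\Omega(n^{1/21}))$ and $\exp(O((n\log n)^{1/3}))$ (Corollary 2 and Theorem 5). We do not close this last gap.

Fourth, we derive approximation schemes that need no solver (Theorems 6 and 7).

Our methods have several precedents. Pruning a self-reduction with a selector is an old technique for decision problems (Selman 1979). Sampling that works for a whole family of unknown integrands is the subject of (Langberg & Schulman 2010). Product-form heuristics correspond to linear value functions in reinforcement learning. There, efficient algorithms are known for exact or nearly exact models (Lattimore, Szepesvári, & Weisz 2020; Foster, Mhammedi, & Rohatgi 2025), and model error can be amplified by about $\sqrt d$ (Du *et al.* 2020). Other debts are noted where they arise.

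## Background

Let $X_1,\dots,X_n$ be Boolean variables, and let $g$ be a nonnegative rational function of them. For model counting, $g$ is the indicator of the solution set $\mathbf S$. A *node* $v$ of depth $t$ is an assignment to $X_1,\dots,X_t$. Its *count* is
$$Z(v)=\sum_{\mathbf x\text{ extends }v}g(\mathbf x).$$
The task is to estimate the count $Z$ of the root.

An *extension test* reports whether $Z(v)>0$. The nodes that pass form the *backtrack-free tree*, which we assume to be nonempty. Tests, evaluations of $g$ and evaluations of features have unit cost. Running times omit a polynomial in the bit length of the values returned. Logarithms are to base 2.

An *$\varepsilon$-estimate* is a random number that lies in $(1\pm\varepsilon)Z$ with probability at least $3/4$. An FPRAS computes one in time polynomial in the input size and $1/\varepsilon$. Taking the median of $O(\log(1/\eta))$ runs reduces the failure probability to $\eta$.

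### The Backtrack-free Distribution

Let $Q=\prod_tQ_t(x_t\mid x_1,\dots,x_{t-1})$ be a proposal. Call a step *forced* if only one value of the next variable passes the extension test. *SampleSearch* reaches a node $v$ of the backtrack-free tree with probability $Q^F(v)$, the product of the factors $Q_t$ over the unforced steps leading to $v$ (Gogate & Dechter 2007). The importance weight of a solution is $g(\mathbf x)/Q^F(\mathbf x)$. We call $Q$ *$\kappa$-flat* if all these weights lie in an interval $[c,\kappa c]$.

### The Proposal Problem

**Definition 1** (Accurate heuristics)**.** A function $h$ is *$\kappa$-accurate* if $h(v)\le Z(v)\le\kappa h(v)$ throughout the backtrack-free tree. Let each node have a known feature vector $\phi(v)\in\mathbb Q^d$.

1. $h$ has *sum form* if $h(v)=\|\phi(v)\|_t$ at depth $t$, for some seminorms $\|\cdot\|_t$ on $\mathbb R^d$. This includes $|\langle\theta_t,\phi(v)\rangle|$, and sums and maxima of such terms.
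2. $h$ has *product form* if $\phi(v)\in\{-1,0,1\}^d$ and $\log h(v)=\langle\theta_t,\phi(v)\rangle$ at depth $t$, for some $\theta_t\in\mathbb R^d$.

Our algorithms are given $\phi$ and $\kappa$, but not the seminorms or the vectors $\theta_t$.

A $\kappa$-flat proposal yields a $\kappa$-accurate heuristic. Summing over the solutions below $v$ gives
$$c\,Q^F(v)\le Z(v)\le\kappa c\,Q^F(v).\tag{1}$$

In place of a proposal we use the following weaker form of guidance. A *particle* is a pair $(v,w)$ with $w>0$, and its *mass* is $wZ(v)$.

**Definition 2** (Rule)**.** Let $r\ge2$ and $C\ge1$. Among $r$ particles of equal depth, one is *$C$-dominant* if its mass exceeds $C$ times the total mass of the others. An *$(r,C)$-rule* takes any $r$ particles of equal depth in the backtrack-free tree and names one that is not $C$-dominant.

At most one particle is dominant, so a rule only has to avoid one of its $r$ possible answers.

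---

**Algorithm 1** *ThinSearch*$(g,\text{rule},M)$

1. $P\leftarrow\{(\text{root},1)\}$
2. **for** $t=1$ to $n$ **do**
3. &emsp;Replace each $(v,w)\in P$ by the particles $(v',w)$, for the children $v'$ of $v$ that pass the extension test
4. &emsp;**while** $|P|>M$ **do**
5. &emsp;&emsp;Draw two disjoint $r$-subsets of $P$ uniformly at random, and apply the rule to each
6. &emsp;&emsp;Toss a fair coin to delete one of the two named particles, and double the weight of the other
7. Return $\widehat Z=\sum_{(\mathbf x,w)\in P}w\,g(\mathbf x)$

---

For $M\ge2r$, the algorithm makes at most $2nM$ tests and $2nM$ calls to the rule. All weights are powers of two, of size at most $2^{nM}$.

## Analysis

THEOREM **1.** *ThinSearch is unbiased whatever the rule answers. With an $(r,C)$-rule,*
$$\mathbb E(\widehat Z^2)\le Z^2\exp(Cr^2n/M).$$
*Hence, for $0<\varepsilon\le1$ and $M=\lceil8Cr^2n/\varepsilon^2\rceil$, we have $\widehat Z\in(1\pm\varepsilon)Z$ with probability at least $6/7$. For this $M$, a final particle chosen in proportion to its mass is within total variation distance $\varepsilon$ of the distribution $g/Z$.*

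*Proof.* Fix a solution $\mathbf x$. Let $W_{\mathbf x}$ be the weight of the particle whose node is a prefix of $\mathbf x$, or zero if there is none. Step 3 preserves $W_{\mathbf x}$. Step 6 either preserves it, or replaces it by $0$ or $2W_{\mathbf x}$ with equal probability. So $\mathbb E(W_{\mathbf x})=1$ throughout, and $\mathbb E(\widehat Z)=Z$.

Let $Y$ be the total mass of $P$. It starts at $Z$, ends at $\widehat Z$, and is unchanged by Step 3. Consider one pass through Steps 5 and 6, conditional on the past, with $m$ particles of masses $z_1,\dots,z_m$. If the rule names $u$ in the subset $I$, then
$$z_u^2\le Cz_u\sum_{j\in I\setminus\{u\}}z_j\le C\sum_{\{i,j\}\subseteq I}z_iz_j,$$
where the last sum is over unordered pairs of distinct particles. This bound does not depend on the answer of the rule. Each pair lies in $I$ with probability $\frac{r(r-1)}{m(m-1)}$, so
$$\mathbb E(z_u^2)\le\frac{Cr^2Y^2}{2m(m-1)}.$$

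The same holds for the other named particle $u'$. Step 6 changes $Y$ by $\pm(z_u-z_{u'})$ with a fair sign, and $(z_u-z_{u'})^2\le z_u^2+z_{u'}^2$. The new total $Y'$ therefore satisfies
$$\mathbb E(Y'^2)\le Y^2\Big(1+\frac{Cr^2}{m(m-1)}\Big).\tag{2}$$
Each pass lowers $m$ by one, and $\sum_{m>M}\frac1{m(m-1)}=\frac1M$. So each depth multiplies $\mathbb E(Y^2)$ by at most $\exp(Cr^2/M)$, which proves the second-moment bound.

For the stated $M$, the variance of $\widehat Z/Z$ is at most $e^{\varepsilon^2/8}-1\le\varepsilon^2/7$, and Chebyshev's inequality applies. Finally, the chosen particle is $\mathbf x$ with probability $\mathbb E(W_{\mathbf x}g(\mathbf x)/\widehat Z)$, and
$$\sum_{\mathbf x}\Big|\mathbb E\frac{W_{\mathbf x}g(\mathbf x)}{\widehat Z}-\mathbb E\frac{W_{\mathbf x}g(\mathbf x)}{Z}\Big|\le\mathbb E\Big|1-\frac{\widehat Z}Z\Big|\le\varepsilon.\qquad\square$$

The proof allows three extensions.

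(a) The rule may be randomized and may depend on the history.

(b) Each call may err with probability $1/(20nM)$. The run then agrees, with probability $9/10$, with a run in which all errors are corrected. So $\widehat Z$ is still an $\varepsilon$-estimate.

(c) If the rule is valid on all nodes, including those of count zero, then the counting guarantee holds without any extension tests.

Unbiasedness also preserves the lower bound of *SampleSearch-LB*. Even with an invalid rule, the minimum of $k$ independent runs, divided by $\alpha>1$, is at most $Z$ with probability at least $1-\alpha^{-k}$.

Call a family of functions $g$ *self-reducible* if its members can be evaluated in polynomial time, and fixing any prefix gives a member that can be constructed in polynomial time.

**Corollary 1.** *A self-reducible family has an FPRAS if and only if there are polynomials $r\ge2$ and $C,q\ge1$ in the input size, and a randomized polynomial-time procedure, with the following property. Given $r$ particles of equal depth, one of which is $C$-dominant, the procedure identifies that particle with probability at least $1/r+1/q$.*

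*Proof.* Given the procedure, run it $O(q^2\log(2nM))$ times and name its least frequent answer. That answer has frequency at most $1/r$. By Hoeffding's inequality, a dominant particle has larger frequency, except with probability $1/(20nM)$. If no particle is dominant, every answer is valid. Now apply Theorem 1 with (b) and (c).

Conversely, estimates with relative error $1/3$ identify a $2$-dominant particle among two. □

### Sum-form Heuristics

THEOREM **2.** *If some sum-form heuristic in $d$ known features is $\kappa$-accurate, then an $\varepsilon$-estimate can be computed with $O(\kappa d^2n^2/\varepsilon^2)$ extension tests, in time polynomial in $n,d,\kappa$ and $1/\varepsilon$.*

*Proof.* Given $d+1$ particles $(v_i,w_i)$, use Gaussian elimination to find $\alpha\ne0$ with $\sum_i\alpha_iw_i\phi(v_i)=0$. Name an index $u$ that maximizes $|\alpha_u|$. Then $w_u\phi(v_u)$ is a combination of the other vectors $w_i\phi(v_i)$ with coefficients in $[-1,1]$. Whatever the seminorm is,
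$$w_uZ(v_u)\le\kappa\|w_u\phi(v_u)\|_t\le\kappa\sum_{i\ne u}\|w_i\phi(v_i)\|_t\le\kappa\sum_{i\ne u}w_iZ(v_i).$$
This is a $(d+1,\kappa)$-rule, and Theorem 1 applies. □

**Example 1.** Take three particles with features $(1,0),(0,1),(1,1)$ and weights $4,4,1$. The dependency is $\alpha=(\frac14,\frac14,-1)$, so the rule names the third particle. Either of the first two could be exponentially heavier than the other, and the algorithm never has to find out which.

### Product-form Heuristics

Here the algorithm does learn. It counts below a few *anchor* nodes and predicts the other counts from them. Say that a vector $\phi$ is *$R$-covered* by $\phi_1,\dots,\phi_k$ if $\phi=\sum_i\alpha_i\phi_i$ with $\sum_i|\alpha_i|\le R$.

The next proposition bounds the number of anchors. It adapts the tensor-power method of (Alon 2009; Barvinok 2014) to vectors that arrive one at a time.

**Proposition 1.** *Let $d\ge2$ and $R\ge4$ be integers, and put $p=\lceil\max\{11d/R^2,\log(R^2d)\}\rceil$. A sequence in $\{-1,0,1\}^d$ in which no vector is $R$-covered by its predecessors has length less than $N=R^{2p}$.*

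*Proof.* Suppose $\phi_1,\dots,\phi_N$ is such a sequence. By convex separation there are vectors $a_k$ with $\langle a_k,\phi_k\rangle\ge R$ and $|\langle a_k,\phi_i\rangle|\le1$ for $i<k$.

The integer vectors $\psi_k=\phi_k^{\otimes p}$ are symmetric tensors, so their span has dimension
$$D\le\binom{d+p}{p}\le\big(e(1+d/p)\big)^p\le(R^2/2)^p=2^{-p}N.$$
Let $G_k=\sum_{i\le k}\psi_i\psi_i^{\mathsf T}$. Let $\Delta_k$ be the product of its nonzero eigenvalues, with $\Delta_0=1$. There are two kinds of step.

Case (1): $\psi_k$ is outside the range of $G_{k-1}$. Then $\Delta_k/\Delta_{k-1}$ is the squared distance from $\psi_k$ to that range. There are $D$ such steps. Their ratios multiply to the Gram determinant of linearly independent integer vectors, which is at least 1.

Case (2): $\psi_k$ is in the range. Then $\Delta_k/\Delta_{k-1}=1+\psi_k^{\mathsf T}G_{k-1}^+\psi_k$, where $G^+$ is the pseudoinverse. With $b=a_k^{\otimes p}$, the Cauchy–Schwarz inequality gives
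$$N\le\langle b,\psi_k\rangle^2\le(b^{\mathsf T}G_{k-1}b)(\psi_k^{\mathsf T}G_{k-1}^+\psi_k)\le N\,\psi_k^{\mathsf T}G_{k-1}^+\psi_k.$$
So the ratio is at least 2.

The trace of $G_N$ is at most $Nd^p$, so $2^{N-D}\le\Delta_N\le(Nd^p)^D$. Since $p\ge5$,
$$N\le D\big(1+p\log(R^2d)\big)\le D(1+p^2)<2^pD\le N,$$
a contradiction. □

THEOREM **3.** *Let $d,\kappa\ge2$. If some product-form heuristic in $d$ known features is $\kappa$-accurate, then an $\varepsilon$-estimate can be computed, using extension tests, in time*
$$\mathrm{poly}(n,\kappa,1/\varepsilon)\cdot\exp\Big(O\big((d\log d\,\log^2\kappa)^{1/3}\big)\Big).$$

*Proof.* Put $\ell=\log\kappa$ and $R=4+\lceil(d\log d/\ell)^{1/3}\rceil$. Take $N$ from Proposition 1.

At each depth keep a list of anchors $a$ with integer labels $y_a$. A label is *good* if $|y_a-\log Z(a)|\le2$. A node is *covered* if its feature vector is $R$-covered by those of the anchors at its depth. Linear programming decides this and finds the coefficients $\alpha_a$. If all labels are good, the prediction $y(v)=\sum_a\alpha_ay_a$ satisfies
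$$|y(v)-\log Z(v)|\le\sum_a|\alpha_a|\,\big|y_a-\langle\theta_t,\phi(a)\rangle\big|+\ell\le R(\ell+2)+\ell\le4R\ell.$$
On covered nodes, naming the particle with the smaller value of $\log w+y(v)$ is therefore a $(2,2^{8R\ell})$-rule.

Define *Count*$(u,\varepsilon)$ to run Algorithm 1 below $u$ with this rule, and with $M$ as in Theorem 1. At a leaf it returns $g(u)$. Whenever Step 3 produces an uncovered node $v$, the run pauses. It takes the median of $O(\log(nN))$ runs of *Count*$(v,\frac12)$, and makes $v$ an anchor, labeled with the floor of the logarithm of this median. All runs share the anchor lists. We return *Count*$(\text{root},\varepsilon)$.

While $v$ is being labeled, only deeper anchors are created. So no anchor is covered by the earlier anchors at its depth. By Proposition 1, fewer than $nN$ labels are ever computed, whatever the random choices.

For correctness, consider an ideal execution in which each bad label is immediately replaced by a good one. Its rule is always valid. Each run therefore fails with probability at most $1/7$, conditional on everything before it. With enough repetitions, each label needs replacing with probability at most $1/(10nN)$. The real and ideal executions thus agree with probability $9/10$, and the total failure probability is at most $1/10+1/7<1/4$.

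The time is polynomial in $n,d,1/\varepsilon,N$ and $2^{R\ell}$. Both $R\ell$ and $\log N=O(d\log d/R^2+\log^2d)$ are $O(\ell+(d\ell^2\log d)^{1/3})$. □

**Corollary 2.** *Fix at most $i$ earlier parents for each variable, and let $\kappa\ge2$. If some proposal with these parents is $\kappa$-flat, then the bound of Theorem 3 holds with $d=n2^{i+1}+1$. For constant $i$ and polynomial $\kappa$, the time is $\mathrm{poly}(1/\varepsilon)\exp(O(n^{1/3}\log n))$.*

*Proof.* Use a constant feature, and one feature for each entry of the proposal tables. The latter records whether that entry is used at an unforced step on the way to $v$. These features are found by extension tests, and $\log(cQ^F(v))$ is linear in them. Apply Equation 1. □

## Lower Bounding the Number of Extension Tests

In this section an algorithm sees the solution set only through extension tests on prefixes. It may choose them adaptively and use unlimited computation. Both bounds rest on a standard observation.

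**Proposition 2.** *Let $\mathbf S_\emptyset$ and $\mathbf S_j$, for $j\in\{0,1\}^k$, be nonempty solution sets with $|\mathbf S_j|\ge8|\mathbf S_\emptyset|$. Suppose that each test distinguishes $\mathbf S_j$ from $\mathbf S_\emptyset$ for at most one $j$. An algorithm that computes a $\frac12$-estimate on each of these sets needs at least $2^{k-1}$ tests.*

*Proof.* Run an algorithm with $q$ tests on $\mathbf S_\emptyset$. For some $j$, it makes a test that distinguishes $\mathbf S_j$ with probability at most $q/2^k$. The correct outputs for the two sets are disjoint, so this probability must be at least $1/2$. □

The first bound uses nearly orthogonal features, as in (Du *et al.* 2020).

THEOREM **4.** *Let $d,\kappa\ge2$ and $k=\lfloor(d\log^2\kappa)^{1/3}/12\rfloor\ge1$. There are $d$ features on $n=2k+3$ variables for which a $\frac12$-estimate needs $2^{k-1}$ tests, even when a $\kappa$-accurate product-form heuristic is promised to exist.*

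*Proof.* Write an assignment as $(a,y)$, with $k$ bits in $a$. Let $\mathbf S_\emptyset=\{(a,y):y=0\}$, and let $\mathbf S_j$ add all assignments $(j,y)$. Proposition 2 applies, so it remains to check the promise.

Let $a(v)$ be the first $\min(t,k)$ bits of a node $v$ of depth $t$. In the backtrack-free tree of $\mathbf S_j$,
$$\log Z(v)=b_t+c_t\cdot\mathbf 1[a(v)\text{ is a prefix of }j],\qquad0\le c_t\le k+4.$$
For $\mathbf S_\emptyset$ the same holds with $c_t=0$.

Put $\ell=\log\kappa$. Give each string $a$ of length at most $k$ a vector $e_a\in\{\pm1\}^{d-1}$, such that $|\langle e_a,e_{a'}\rangle|\le(d-1)\ell/(2k+8)$ for $a\ne a'$. A random choice succeeds with positive probability, by Hoeffding's inequality and a union bound, since $(d-1)\ell^2\ge2(2k+8)^2(2k+2)$.

Let $\phi(v)=(1,e_{a(v)})$, which does not depend on $j$. Let $a^*$ be the prefix of $j$ of length $\min(t,k)$, and take $\theta_t=(b_t-\ell/2,\ c_te_{a^*}/(d-1))$. Then $0\le\log Z(v)-\langle\theta_t,\phi(v)\rangle\le\ell$. □

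These features were chosen adversarially. We now show that the difficulty is already present for *fully factored* proposals $Q=\prod_tQ_t(x_t)$.

THEOREM **5.** *A $\frac12$-estimate of $|\mathbf S|$ needs $\exp(\Omega(n^{1/21}))$ tests, even when some fully factored proposal is promised to be $5$-flat.*

*Proof.* Let $k$ be large, and put $K=10k^2$, $\tau=K^2k^2$, $T=k\tau$ and $c=1/16$. We first design a fair betting game with small stakes, in which every sequence of tosses leaves all players but one with about the same capital. The capitals then become likelihood ratios of proposals.

*The game.* Each player $j\in\{0,1\}^k$ starts with capital 1. There are $T$ tosses $s_1,\dots,s_T\in\{\pm1\}$, used in rounds $i=0,\dots,k-1$. At the start of round $i$, the active players are those extending some string $\gamma$ of length $i$. They have a common capital $U>c$.

Let $w$ be the sum of the tosses seen so far in the round, and put
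$$\beta_1(w)=\frac1{K+\max(w,0)},\qquad\beta_0(w)=-\beta_1(-w).$$
The next toss $s_t$ multiplies the capital of each player extending $\gamma b$ by $1+s_t\beta_b(w)$. So one half of the active players gains and the other half loses. As soon as one half has capital at most $c$, it retires and the round ends. Tosses after the last round are idle.

Each round lasts at most $\tau$ tosses. To see this, let $\Phi(w)=1+w/K$ for $w\ge0$, and $\Phi(w)=(1+1/K)^w$ for $w\le0$. A move from $w$ to $w'$ multiplies the capital of half 1 by $\Phi(w')/\Phi(w)$. The only exception is a downward move from $w\le0$, which carries an extra factor $1-K^{-2}$. Half 0 is symmetric. Thus every move that increases $|w|$ penalizes one of the halves, and at least half of all moves increase $|w|$.

Within $\tau$ tosses we have $\Phi(\pm w)\le1+\tau$, so inductively $U\le(1+\tau)^i$. After $\tau$ tosses, one half would have been penalized at least $\tau/4$ times. Its capital would be at most $(1+\tau)^ke^{-k^2/4}\le c$, which proves the claim.

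Let $U_j(s)$ be the final capital of player $j$. Every sequence $s$ has one winner, whose capital lies in $(c,(1+\tau)^k]$. All other capitals lie in $(c/2,c]$. The game is fair, so $\sum_sU_j(s)=2^T$ for every $j$.

*The solution sets.* Choose a prime $p$ with $T<p\le2T$. Regard a string $\gamma$ of length $i$ as the polynomial $\gamma(t)=\sum_{a=1}^i\gamma_at^{a-1}$ over $\mathbb F_p$. The variables form $T$ blocks, followed by a tail of $k^2$ bits. Each block has one idle variable, and one variable for every triple $(i,w,z)$ with $0\le i<k$, $|w|\le\tau$ and $z\in\mathbb F_p$. Hence $n=O(k^{21})$. Other values of $n$ are obtained by padding with forced variables.

In block $t$, a single *live* variable records $s_t$, with value 1 standing for $+1$. All other variables of the block must be 0. If the game is in round $i$ with string $\gamma$ and sum $w$, the live variable is $(i,w,\gamma(t))$. If the game is over, it is the idle variable.

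The set $\mathbf S_\emptyset$ consists of the encodings of all $2^T$ sequences, each with a zero tail. The set $\mathbf S_j$ differs only when $j$ wins on $s$, in which case the first $\lfloor\log(U_j(s)/c)\rfloor\le k^2$ tail bits are free. The number $N_j(s)$ of members of $\mathbf S_j$ that encode $s$ satisfies
$$\frac12\le\frac{U_j(s)}{cN_j(s)}\le2.\tag{3}$$
So $|\mathbf S_j|\ge2^T/(2c)=8|\mathbf S_\emptyset|$. A test distinguishes $\mathbf S_j$ from $\mathbf S_\emptyset$ only if it spells out a whole sequence on which $j$ wins. By Proposition 2, $2^{k-1}$ tests are needed.

*The proposals.* The uniform proposal is $1$-flat for $\mathbf S_\emptyset$. For $\mathbf S_j$, let $j^{(i)}$ be the prefix of $j$ of length $i$. If $z=j^{(i)}(t)$, let variable $(i,w,z)$ of block $t$ equal 1 with probability $(1+\beta_{j_{i+1}}(w))/2$. Make all other variables unbiased.

The unforced steps are the live variables and the free tail bits. While $j$ is active, a live variable contributes half of the factor by which the capital of $j$ changes. After $j$ retires, it contributes $1/2$ unless $j^{(i)}(t)=\gamma(t)$. These are distinct polynomials of degree less than $k$, so they agree fewer than $k$ times in each round. For a solution $\mathbf x$ encoding $s$, we conclude that
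$$Q^F(\mathbf x)=2^{-T}\,\frac{U_j(s)}{N_j(s)}\,E,$$
where $E$ is a product of at most $k^2$ factors in $[1-1/K,1+1/K]$. Hence $0.9\le E\le e^{0.1}$. By Equation 3, the weights vary by a factor at most $4e^{0.1}/0.9<5$. □

## Applications

The schemes in this section use no solver. As a first illustration, consider the words accepted by a nondeterministic automaton with $m$ states. Among $m+1$ particles, mark for each state one heaviest-weight prefix that reaches it, and name an unmarked particle. Each accepting suffix of that particle also completes a marked prefix of at least the same weight. This is an $(m+1,1)$-rule, so Theorem 1 recovers the FPRAS of (Arenas *et al.* 2021).

### From Optimization to Counting

Let $g$ take values in $\{0,1\}$, and let the variables be the leaves of a binary tree. Write $\mathbf X_t$ for the variables below an internal node $t$.

**Definition 3** (Pruning routine)**.** An *$r$-pruning routine* takes $r$ weighted assignments to some $\mathbf X_t$ and names one of them, $\mathbf u$, with the following property. Whenever $g(\mathbf u,\mathbf y)=1$, another listed assignment $\mathbf u'$, of at least the same weight, has $g(\mathbf u',\mathbf y)=1$.

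This is the operation by which a maximum-weight dynamic program keeps its tables below size $r$ using representative sets (Bodlaender *et al.* 2015; Fomin *et al.* 2016). A counting version for set disjointness was given by (Lokshtanov, Saurabh, & Zehavi 2021). General sparsifiers of comparable size are known to exist (Brakensiek & Guruswami 2025). The next theorem is algorithmic and uses the routine as a black box.

THEOREM **6.** *Given an $r$-pruning routine, an $\varepsilon$-estimate of $|\mathbf S|$ can be computed with $\mathrm{poly}(r,n,1/\varepsilon)$ time and calls to the routine.*

*Proof.* Give each leaf a table holding its two values, with weight 1. Work up the tree. At an internal node, replace the two tables below it by their product, multiplying weights. Thin the product to at most $M=\lceil8r^2n/\varepsilon^2\rceil$ entries by Steps 4 to 6, with the routine as the rule.

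At any moment the current tables partition the variables. Let $Y$ be the sum, over all choices of one entry from each table, of $g$ times the product of the chosen weights. Initially $Y=|\mathbf S|$. Forming a product does not change $Y$, and at the root we can compute it.

In the table being thinned, define the mass of an entry to be its contribution to $Y$. Apply Definition 3 to each choice $\mathbf y$ from the other tables and sum. This shows that the named entry has mass at most the total mass of the other $r-1$ entries. So Equation 2 holds with $C=1$, and the proof of Theorem 1 applies to the $n-1$ thinnings. □

**Corollary 3.** *Let $\mathbb F$ be the rationals or a finite field. Suppose that at each internal node we can compute vectors $\phi(\mathbf u)\in\mathbb F^d$ with the following property: for every $\mathbf y$ there is a linear functional $\lambda_{\mathbf y}$ such that $g(\mathbf u,\mathbf y)=1$ exactly when $\lambda_{\mathbf y}(\phi(\mathbf u))\ne0$. Then an $\varepsilon$-estimate can be computed in time $\mathrm{poly}(d,n,1/\varepsilon)$.*

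*Proof.* Find a linear dependency among $d+1$ vectors. Name an assignment of least weight among those with a nonzero coefficient. A functional that is nonzero on its vector is nonzero on another vector in the dependency. This is a $(d+1)$-pruning routine. □

**Example 2.** Take a graph with a tree decomposition of width $w$, and a vertex $\rho$. Color a vertex set containing $\rho$ red and blue, so that $\rho$ is red and no edge joins the two colors. The number of such colorings is odd exactly when the set is connected (Cygan *et al.* 2011).

The decomposition gives a binary tree in which each $\mathbf X_t$ has at most $w+1$ outside neighbors. For each labeling of those neighbors as red, blue or absent, let $\phi(\mathbf u)$ record the parity of the number of compatible colorings of $\mathbf u$. Variable elimination computes this vector. Corollary 3, over $\mathbb F_2$, then approximates the number of connected sets containing $\rho$ in time $2^{O(w)}\mathrm{poly}(n,1/\varepsilon)$. The usual exact dynamic program has $2^{\Theta(w\log w)}$ states.

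### Models with Different Orderings

A *linear automaton* of width $d$ and ordering $\pi$ computes
$$f(\mathbf x)=a^{\mathsf T}A_1(x_{\pi(1)})\cdots A_n(x_{\pi(n)})\,b,$$
where the $A_t(\cdot)$ are $d\times d$ matrices. OBDDs and hidden Markov models are special cases. For $p\in\{0,1\}$, write $\|f\|_p=\sum_{\mathbf x}|f(\mathbf x)|^p$, where $|\alpha|^0$ means $\mathbf 1[\alpha\ne0]$.

For a single ordering, one can approach these norms by sparsifying at each depth (Cohen & Peng 2015; Khanna, Putterman, & Sudan 2024). We claim no novelty for that case. A sum of automata with different orderings need not have small width in any ordering. We handle it by cancelling one automaton at a time, an idea from identity testing (Gurjar *et al.* 2017).

THEOREM **7.** *Fix $c$. Let $f=f_1+\dots+f_c$ be a sum of linear automata, each with its own ordering. There is an FPRAS for $\|f\|_1$ over the rationals, and for $\|f\|_0$ over the rationals or a finite field.*

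*Proof.* We use induction on $c$, the case $c=0$ being trivial. Let $d$ bound the widths, and order the variables as $f_1$ does. Let $f^v$ be the restriction of $f$ by a prefix $v$, so that $Z(v)=\|f^v\|_p$. Let $\phi(v)$ be the state vector of $f_1$ after reading $v$.

We give a $(2d+2,2)$-rule. Split the particles into two groups of $d+1$. In each group find $\alpha\ne0$ with $\sum_i\alpha_i\phi(v_i)=0$. Among the indices with $\alpha_i\ne0$, choose a pivot $u$ minimizing $w_i/|\alpha_i|^p$, and scale so that $\alpha_u=1$. Then $w_u|\alpha_i|^p\le w_i$ for all $i$. Put
$$e=w_u\Big\|\sum_i\alpha_if^{v_i}\Big\|_p.$$
Writing $z_i$ for the masses in the group, the triangle inequality gives
$$e\le\sum_iz_i,\qquad z_u\le e+\sum_{i\ne u}z_i.\tag{4}$$

The contribution of $f_1$ to $\sum_i\alpha_if^{v_i}$ is zero. Every other summand contributes an automaton of width at most $d(d+1)$, in its own ordering. By induction we can estimate $e$ with relative error $1/3$ and failure probability $1/(40nM)$.

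Name the pivot of the group with the smaller estimate. Its value of $e$ is at most twice that of the other group. By Equation 4, its mass is at most twice the total mass of all the other particles. Theorem 1 applies, with (b) and (c). Each of the $c$ levels of the induction increases the time and the bit lengths polynomially. □

Taking $c=2$ gives an FPRAS for the number of assignments on which two OBDDs with different orderings disagree. By contrast, it is NP-hard to decide whether the first accepts any assignment that the second rejects (see Fortune, Hopcroft, & Schmidt 1978).

We also obtain an FPRAS for the total variation distance between two hidden Markov models on $n$ bits, with any number of states and any two orderings. This extends the FPRAS for product distributions of (Feng *et al.* 2023).

## Summary and Conclusion

We showed that a self-reducible problem can be counted approximately exactly when one can efficiently rule out a single subproblem, among polynomially many, as dominant. Consequently, an accurate sum-form heuristic only has to exist. An accurate product-form heuristic gives a stretched-exponential algorithm, which is nearly optimal for prefix tests.

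Three limitations remain. Our algorithms do not verify that an accurate heuristic exists, although their Markov lower bounds are valid regardless. The bounds on the number of tests do not cover algorithms that inspect the formula or test arbitrary partial assignments. For fully factored proposals, the correct exponent between $1/21$ and $1/3$ is open.
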